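# Counting Most Specific Temporal Separators: Under SETH, Positive Examples Count Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the most specific temporal path queries that separate positive from negative data examples is #P-complete. Whether it remains hard for boundedly many examples has been open. We show that it becomes polynomial, and we bound the degree of the polynomial from below. Fix $c_+\ge2$ positive and $c_-\ge0$ negative examples, with timestamps at most $t$. For queries built with 'eventually', the Strong Exponential Time Hypothesis (SETH) rules out time $O(t^{2c_++c_--1-\varepsilon})$, even over a signature depending only on $c_+$ and $c_-$. We attain the exponent $2c_++c_--1$ for counting modulo a given prime $P\le t^2$, which is optimal under randomised SETH. Our exact count costs one more factor $t$. With 'next' and logarithmically many atoms, the exponent under SETH is $2c_++c_-$ up to an additive constant.

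## 1 Introduction

A query separates a set of data examples if it is true in the positive examples and false in the negative ones. The logically strongest, or most specific, separators are the competing maximal explanations of the examples. Their number measures how ambiguous the examples are.

Jung, Ryzhikov, Wolter and Zakharyaschev [2024] studied these separators for path queries

$$q=\rho_0\wedge o_1(\rho_1\wedge o_2(\rho_2\wedge\dots\wedge o_n\rho_n)),\tag{1}$$

where the $\rho_i$ are conjunctions of atoms and each $o_i$ is $\bigcirc$ (next) or $\Diamond$ (eventually). Suppose there are $c_+$ positive and $c_-$ negative examples, with timestamps at most $t$. Their Theorem 23 decides in time $O(t^{c_++c_-})$ whether there is exactly one most specific separator. Counting such separators is #P-hard if just one of $c_+,c_-$ is bounded (Theorem 21). Counting most *general* separators is #P-hard even with three examples (Theorem 22).

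They ask whether the last result extends to most specific separators. The question is still open in the extended version [Ryzhikov et al., 2026, Table 3]. We show that neither the hardness result nor the running time extends, assuming $\mathrm{FP}\ne\#\mathrm P$ and SETH, respectively. The obstacle to the running time is visible in a small instance.

**Example 1.** Take no negative examples and the following two positive ones.

| time | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\mathcal D_0$ | | $\alpha$ | $A,B,C$ | $\omega$ | | | |
| $\mathcal D_1$ | | | $A$ | $\omega$ | $C$ | $\alpha$ | $B$ |

The queries $\Diamond\Diamond A$, $\Diamond\Diamond B$ and $\Diamond\Diamond C$ hold in both examples, but only the third is most specific among path $\Diamond$-queries. The first can be strengthened to $\Diamond\Diamond(A\wedge\Diamond\omega)$ because of the part of $\mathcal D_1$ before $\omega$. The second can be strengthened to $\Diamond(\alpha\wedge\Diamond B)$ because of the part after $\alpha$. So one positive example subjects a query to two independent tests.

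We use this effect to show that, for every fixed $c_+\ge2$ and $c_-\ge0$, counting most specific path $\Diamond$-separators needs time $t^{2c_++c_--1-o(1)}$ under SETH (Theorem 4). In particular, two positive examples already require essentially cubic time. With $\bigcirc$ and a logarithmic signature, we obtain the exponent $2c_++c_--2$.

We then give algorithms that are polynomial for fixed $c_+$ and $c_-$, with and without $\bigcirc$ (Theorem 8). Without $\bigcirc$, the number of additions they perform matches the lower bound. They also settle a question from the appendix of [Jung et al., 2024]: verifying a most specific branching $\Diamond$-separator is in P if the number of positive examples is bounded (Corollary 11).

### 1.1 Related Work

For ordinary strings, the counterparts of most specific separators are maximal common subsequences. Maximality can be tested by comparing leftmost and rightmost embeddings [Sakai, 2019]. For two strings, all maximal common subsequences fit into a polynomial-size graph [Conte et al., 2023; Hirota and Sakai, 2023]. Buzzega et al. [2025a] index them for several strings, and Buzzega et al. [2025b] prove hardness for unboundedly many. Our algorithms adapt the embedding technique of this line of work to sets of atoms, $\top$, $\bigcirc$ and negative examples.

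The closest published lower bound we know is that a longest common subsequence of $k$ strings needs time $t^{k-o(1)}$ under SETH [Abboud et al., 2015]; see also [Bringmann and Künnemann, 2015] for $k=2$. There, each string contributes one to the exponent. We also reduce from orthogonal vectors, but we detect a solution through a deviation in a count. The reduction uses three familiar devices: parity secret sharing, a hybrid argument, and recursive strings with separate letters for each level (cf. [Duraj et al., 2019]).

## 2 Path Queries and Their Separators

A *data instance* is a sequence $\mathcal D=\mathcal D[0]\mathcal D[1]\dots$ of finite sets of atoms, of which finitely many, and at least one, are non-empty. We omit trailing empty sets and identify an atom with its singleton.

We abbreviate (1) to $\rho_0o_1\rho_1\dots o_n\rho_n$. The $\rho_i$, viewed as sets, are the *labels* of $q$, with $\emptyset$ standing for $\top$. The *depth* of $q$ is $n$. The class of all path queries is $\mathcal Q_p[\bigcirc\Diamond]$, and those without $\bigcirc$ form $\mathcal Q_p[\Diamond]$. Throughout, $\mathcal Q$ is one of these two classes.

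A *placement* of $q$ in $\mathcal D$ is a strictly increasing map $f\colon[0,n]\to\mathbb N$ such that $f(0)=0$, $\rho_i\subseteq\mathcal D[f(i)]$, and $f(i)=f(i-1)+1$ whenever $o_i=\bigcirc$. The query is *true* in $\mathcal D$ if it has a placement. We write $q'\models q$ if $q$ is true wherever $q'$ is.

Every path query is equivalent to one in *normal form*: $\rho_n\ne\emptyset$ if $n>0$, and $o_i=o_{i+1}$ whenever $0<i<n$ and $\rho_i=\emptyset$. All path queries below are in normal form.

**Lemma 2** ([Jung et al., 2024, Lemma 3]). *We have $q'\models q$ iff there is a strictly increasing map $h$ from the label indices of $q$ to those of $q'$ such that $h(0)=0$, $\rho_i\subseteq\rho'_{h(i)}$, and $o_i=\bigcirc$ implies $o'_{h(i)}=\bigcirc$ and $h(i)=h(i-1)+1$.*

In particular, distinct normal forms are inequivalent.

An *example set* $E=(E^+,E^-)$ consists of $c_+\ge1$ positive and $c_-\ge0$ negative data instances. Its signature is $\sigma$, and $t$ is its largest non-empty position. A query is

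- *common* if it is true in all positive examples;
- *maximal* in $\mathcal Q$ if it is common and no other common query in $\mathcal Q$ entails it;
- a *separator* if it is common and false in all negative examples.

Strengthening preserves falsity, so the most specific separators in $\mathcal Q$ are exactly the separators that are maximal. We denote their number by $\#(E,\mathcal Q)$.

If $c_+=1$, the positive example, read as a query, is the only maximal query, and counting is trivial. From now on we fix $c_+\ge2$ and $c_-\ge0$ and put

$$\kappa=2c_++c_--1.$$

Hidden constants may depend on $c_+$ and $c_-$. Running times refer to a RAM with logarithmic word size.

## 3 Elementary Strengthenings

We write a query as

$$q=B_0\,\Diamond^{g_1}B_1\dots\Diamond^{g_m}B_m.\tag{2}$$

Each *piece* $B_r$ is a sequence of labels joined by $\bigcirc$. The *gap* $\Diamond^g$, for $g\ge1$, consists of $g$ diamonds with $g-1$ empty labels between them. The following conventions make (2) unique.

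- In $\mathcal Q_p[\Diamond]$, each piece is a single, possibly empty, label, and all $g_r=1$.
- In $\mathcal Q_p[\bigcirc\Diamond]$, the pieces $B_1,\dots,B_m$ begin and end with non-empty labels. The piece $B_0$ is a single label or ends with a non-empty one.

An *elementary strengthening* of $q$ is the result of one of these operations:

- **(S1)** add a new atom to a label in a piece;
- **(S2)** lengthen a gap by one;
- **(S3)** append $\Diamond A$, for an atom $A$;
- **(S4)** replace an empty label inside a gap by an atom;
- **(S5)** replace a gap $\Diamond^g$ by $\bigcirc^g$.

The last two are used only for $\mathcal Q_p[\bigcirc\Diamond]$. This is the strengthening frontier of [Jung et al., 2024, Theorem 7], except that (S5) changes a whole gap at once. That is needed, for instance, to pass from $\Diamond\Diamond A$ to $\bigcirc\bigcirc A$.

**Lemma 3.** *A common query is maximal iff none of its elementary strengthenings is common.*

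*Proof.* Each operation produces a different normal form that entails $q$. Conversely, let $q'\ne q$ be common with $q'\models q$, and take $h$ from Lemma 2. It suffices to find an elementary strengthening entailed by $q'$.

If $h(i)>h(i-1)+1$ for some $i$, then $o_i=\Diamond$ and (S2) applies. Otherwise $h$ is the identity. If $q'$ is deeper than $q$, its last label is non-empty and (S3) applies. If a label of $q'$ is larger than the corresponding label of $q$, then (S1) or (S4) applies. In the remaining case, the labels agree and some $\Diamond$ of $q$ is $\bigcirc$ in $q'$. As $q'$ is in normal form, this holds throughout the gap, and (S5) applies. ∎

## 4 Lower Bounds

SETH asserts that, for every $\varepsilon>0$, there is $w$ such that satisfiability of $w$-CNFs with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. Randomised SETH asserts the same for bounded-error algorithms.

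**Theorem 4.** *Fix $c_+\ge2$, $c_-\ge0$ and $\varepsilon>0$.*

*(a) Under SETH, $\#(E,\mathcal Q_p[\Diamond])$ cannot be computed in time $O(t^{\kappa-\varepsilon})$, even over a fixed signature depending only on $c_+$ and $c_-$. Under randomised SETH, the same holds for its residue modulo a given prime $P\le t^2$.*

*(b) Under SETH, $\#(E,\mathcal Q_p[\bigcirc\Diamond])$ cannot be computed in time $O(t^{\kappa-1-\varepsilon})$, even if $|\sigma|=O(\log t)$.*

A tuple of vectors in $\{0,1\}^d$ is *orthogonal* if, in every coordinate, one of them has a 0. The problem $K$-OV asks, given $K$ lists of $n$ vectors, whether some tuple with one vector from each list is orthogonal.

For fixed $K\ge2$ and $\varepsilon>0$, (randomised) SETH excludes (randomised) time $n^{K-\varepsilon}d^{O(1)}$ for $K$-OV. This is the reduction of Williams [2005]: split the variables into $K$ equal groups, and represent each partial assignment by the vector of clauses it does not satisfy.

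We may assume $\varepsilon\le1$. Put $k=\kappa-1=2(c_+-1)+c_-$, so $k\ge2$.

**Two words per positive example.** Let $\Gamma$ be an alphabet of atoms. A set of letters, when used as a factor of a word, stands for a list of its elements in any order.

A *track system* consists of non-empty sets $\Sigma_1,\dots,\Sigma_L\subseteq\Gamma$ and non-empty words $T_1,\dots,T_k$ over $\Gamma$, called *tracks*. The first $2(c_+-1)$ tracks are *positive*, and the other $c_-$ are *negative*. A *run* is a word $x_1\dots x_L$ with $x_r\in\Sigma_r$ for all $r$. A run is *good* if it is a subsequence of every positive track and of no negative track. Let $R$ be the number of runs and $S$ the number of good runs.

**Lemma 5.** *Given a track system, let $N=L|\Gamma|+\max_s|T_s|$. One can construct four example sets $E^H$, for $H\subseteq\{\alpha,\omega\}$, over $\Gamma\cup\{\alpha,\omega\}$ such that*

$$S=\sum_H(-1)^{|H|}\,\#(E^H,\mathcal Q).$$

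*Here $t=O(N)$ for $\mathcal Q_p[\Diamond]$, and $t=O(NL)$ for $\mathcal Q_p[\bigcirc\Diamond]$. The construction takes time linear in its output.*

*Proof.* Let $\mathcal Q=\mathcal Q_p[\Diamond]$, and call the fresh atoms $\alpha,\omega$ *markers*. The first positive example $\mathcal D_0^H$ has the following sets at positions $0,\dots,L+2$:

$$\emptyset,\quad H\cap\{\alpha\},\quad\Sigma_1,\ \dots,\ \Sigma_L,\quad H\cap\{\omega\}.$$

All other examples have at most one atom per position. The remaining positive examples are

$$\mathcal D_i=\emptyset\,\emptyset\;T_{2i-1}\;\omega\;\Gamma^L\;\alpha\;T_{2i},\qquad 1\le i<c_+.$$

The negative examples are $\emptyset\,\emptyset\,T_s$, for the negative tracks $T_s$.

Consider first the queries containing a marker. No common query contains both markers, since they occur in opposite orders in $\mathcal D_0^{\{\alpha,\omega\}}$ and $\mathcal D_1$. Hence the common queries containing $\alpha$ are the same for $H=\{\alpha\}$ and $H=\{\alpha,\omega\}$, and there are none for the other two $H$. Every strengthening of such a query also contains $\alpha$. So the most specific separators containing $\alpha$ cancel in the alternating sum. The same holds for $\omega$.

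Now consider marker-free queries. For a run $x$, let

$$q_x=\emptyset\,\Diamond\,\emptyset\,\Diamond\,x_1\dots\Diamond\,x_L.$$

This query is common, thanks to the factor $\Gamma^L$. It is a separator iff $x$ is a subsequence of no negative track.

A marker-free common query has at most one atom per label, because it is true in $\mathcal D_1$. Its placement in $\mathcal D_0^H$ lies within $[0,L+1]$, so some $q_x$ entails it. Thus the $q_x$ are the only marker-free candidates for maximality.

The only placement of $q_x$ in $\mathcal D_0^H$ is the identity. Therefore at most two of its elementary strengthenings can be common:

- adding $\alpha$ to the second empty label, which is common iff $\alpha\in H$ and $x$ is a subsequence of every $T_{2i}$ with $i<c_+$;
- appending $\Diamond\omega$, which is common iff $\omega\in H$ and $x$ is a subsequence of every $T_{2i-1}$ with $i<c_+$.

Let $a,b\in\{0,1\}$ be the truth values of these two subsequence conditions. By Lemma 3, a separator $q_x$ contributes

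$$1-(1-a)-(1-b)+(1-a)(1-b)=ab$$

to the alternating sum. Hence the sum is $S$.

For $\mathcal Q_p[\bigcirc\Diamond]$, insert $L+2$ empty positions before every non-empty position of $\mathcal D_1$. This does not affect the argument above. A common query has depth at most $L+2$. If it contained $\bigcirc$, one of its pieces would force a non-empty position of $\mathcal D_1$ to lie within distance $L+2$ of position 0 or of another non-empty position. This is impossible, so both classes have the same common queries. ∎

**A test whose bias reveals orthogonality.** Let $d\ge1$. We use a letter $e$ and the alphabets

$$\Gamma_0=\{\beta\in\{0,1\}^k\mid\beta\text{ has even weight}\},$$

$$\Gamma_r=\{(s,f,r\bmod3)\mid 0\le s\le k,\ f\in\{0,1\}\},\qquad 1\le r\le d.$$

The total number of letters is bounded in terms of $k$ alone.

For $v_0\in\{0,1\}^d$, a *$v_0$-test* is a word $\beta a_1\dots a_d\,e$, where $\beta\in\Gamma_0$ and $a_r=(s_r,f_r,r\bmod3)\in\Gamma_r$, and where $s_r=0$ is permitted only if $v_0[r]=0$. The letter $a_r$ claims that vector number $s_r$ has a 0 in coordinate $r$. Each letter of a test is chosen from its own set, independently of the others.

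Given further vectors $v_1,\dots,v_k$, the *outcome* of the test is computed in a $k$-bit register that initially holds $\beta$. For $r=1,\dots,d$, if $s_r\ge1$ and $v_{s_r}[r]=1$, we overwrite bit $s_r$ with $f_r$.

Let $\gamma(v_0,\dots,v_k)$ be the fraction of $v_0$-tests in which no overwriting takes place. Then $\gamma>0$ iff $(v_0,\dots,v_k)$ is orthogonal.

**Lemma 6.** *A uniformly random $v_0$-test has outcome $o\in\{0,1\}^k$ with probability $2^{-k}\bigl(1+(-1)^{o_1+\dots+o_k}\gamma\bigr)$. Hence, for any functions $\varphi_s\colon\{0,1\}\to\mathbb R$,*

$$\mathbb E\prod_{s=1}^k\varphi_s(o_s)=\prod_{s=1}^k\frac{\varphi_s(0)+\varphi_s(1)}2+\gamma\prod_{s=1}^k\frac{\varphi_s(0)-\varphi_s(1)}2.\tag{3}$$

*Proof.* Condition on $s_1,\dots,s_d$. If nothing is overwritten, the outcome is uniform on the vectors of even weight. Otherwise, the overwritten bits end up with values $f_r$ for distinct $r$, which are independent and uniform. At most $k-1$ bits of $\beta$ survive, and these are also independent and uniform. So the outcome is uniform on $\{0,1\}^k$. Mixing the two cases gives the stated probability, and summing over $o$ gives (3). ∎

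Track $s$ will compute bit $s$ of the register. Fix $s\in[1,k]$ and $v_s\in\{0,1\}^d$. Let $Z_r\subseteq\Gamma_r$ contain the letters that set this bit to 0 at step $r$, and let $K_r\subseteq\Gamma_r$ contain those that do not write to it. Explicitly:

- $Z_0=\{\beta\in\Gamma_0\mid\beta_s=0\}$;
- if $r\ge1$ and $v_s[r]=0$, then $Z_r=\emptyset$ and $K_r=\Gamma_r$;
- if $r\ge1$ and $v_s[r]=1$, then $Z_r=\{(s,0,r\bmod3)\}$, and $K_r$ contains the letters of $\Gamma_r$ whose first component is not $s$.

Put $K_{d+1}=\{e\}$ and define the *gadget*

$$G_s(v_s)=(Z_0K_1\Gamma_0)\,(Z_1K_2\Gamma_1)\cdots(Z_dK_{d+1}\Gamma_d).$$

It has length $O(d)$ and contains $e$ once. No letter of $\Gamma_0$ follows that $e$ within the gadget. To *match* a word greedily is to send each letter to its first occurrence after the previous match.

**Lemma 7.** *Match a test with outcome $o$ greedily in a word beginning with $G_s(v_s)$. If $o_s=0$, its final letter goes to the $e$ of this gadget. If $o_s=1$, it goes to the first $e$ after the gadget, if there is one.*

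*Proof.* We show by induction that the letter of step $r$ is matched in the factor $K_r$ or $Z_r$ if bit $s$ is then 0, and in the factor $\Gamma_r$ if it is 1. This is clear for $r=0$, where there is no factor $K_0$.

For the step from $r$ to $r+1\le d$, the relevant factors appear in the order

$$K_r,\ \Gamma_{r-1},\ Z_r,\ K_{r+1},\ \Gamma_r,\ Z_{r+1},\ K_{r+2},\ \Gamma_{r+1},$$

with the first two absent if $r=0$. Because of the residues modulo 3, only $K_{r+1}$, $Z_{r+1}$ and $\Gamma_{r+1}$ contain letters of step $r+1$.

A letter that writes 0 therefore goes to $Z_{r+1}$, and one that writes 1 goes to $\Gamma_{r+1}$. Any other letter goes to $K_{r+1}$ if the bit was 0. If the bit was 1, that factor has been passed, and the letter goes to $\Gamma_{r+1}$.

Finally, the gadget's $e$ lies after $K_d$ and $Z_d$, and before $\Gamma_d$. ∎

**Proof of Theorem 4(a).** Take a $(k+1)$-OV instance with lists $V_s=(v_s^1,\dots,v_s^n)$, for $0\le s\le k$, and read superscripts modulo $n$. Add a coordinate that is 0 throughout $V_0$ and 1 in all other lists. This preserves orthogonality and ensures $\gamma<1$. By Lemma 6, every outcome now always has positive probability.

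Define a track system with

$$T_s=G_s(v_s^1)\,G_s(v_s^2)\cdots G_s(v_s^{4n}),\qquad 1\le s\le k.$$

Its runs are the words $\tau_1\dots\tau_{3n}$ in which $\tau_j$ is a $v_0^j$-test.

For a run, define *offsets* $h_j\in\mathbb N^k$ by $h_0=0$ and $h_j=h_{j-1}+o$, where $o$ is the outcome of $\tau_j$ on the vectors $v_s^{\,j+h_{j-1,s}}$, $1\le s\le k$. Let $\gamma_j$ be the value of $\gamma$ on $v_0^j$ and these vectors. It is a function of $h_{j-1}$.

Continue $T_s$ periodically. By Lemma 7 and induction, the greedy match of $\tau_1\dots\tau_j$ ends at the $e$ of gadget number $j+h_{j,s}$. So a run is a subsequence of $T_s$ iff $h_{3n,s}\le n$.

Choose a run uniformly at random. We compare its offsets with independent coin tosses, one test at a time. Let $Y_j$ be the number of heads in $3n-j$ fair tosses, and put

$$F_{j,s}(h)=\begin{cases}\Pr[h+Y_j\le n]&\text{if }T_s\text{ is positive},\\ \Pr[h+Y_j>n]&\text{if }T_s\text{ is negative},\end{cases}\qquad \Phi_j=\mathbb E\prod_{s=1}^kF_{j,s}(h_{j,s}).$$

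Then

$$\Phi_{3n}=S/R,\qquad\Phi_0=\pi^{k-c_-}(1-\pi)^{c_-},\qquad\text{where }\pi=2^{-3n}\sum_{i=0}^n\binom{3n}{i}.$$

The functions $F_{j,s}$ satisfy

$$\frac{F_{j,s}(h)+F_{j,s}(h+1)}2=F_{j-1,s}(h),\qquad F_{j,s}(h)-F_{j,s}(h+1)=\pm\Pr[Y_j=n-h],$$

with the minus sign exactly for negative tracks. Conditioning on $h_{j-1}$ and applying (3), we obtain

$$(-1)^{c_-}(\Phi_j-\Phi_{j-1})=2^{-k}\,\mathbb E\Bigl[\gamma_j\prod_{s=1}^k\Pr[Y_j=n-h_{j-1,s}]\Bigr]\ \ge\ 0.\tag{4}$$

If there is no orthogonal tuple, every $\gamma_j$ is 0, and so $\Phi_{3n}=\Phi_0$.

Suppose there is one. Write it as $(v_0^j,v_1^{j+u_1},\dots,v_k^{j+u_k})$ with $n<j\le2n$ and $0\le u_s<n$. All outcomes have positive probability and $u_s\le j-1$, so the event $h_{j-1}=u$ has positive probability. On this event $\gamma_j>0$. Moreover, $\Pr[Y_j=n-u_s]>0$, because $0<n-u_s\le3n-j$. Hence (4) is strict for this $j$. All the differences have the same sign, so $\Phi_{3n}\ne\Phi_0$.

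Thus an orthogonal tuple exists iff the integer

$$\Delta=2^{3nk}(S-R\,\Phi_0)$$

is non-zero. Lemma 5 obtains $S$ from four example sets with $nd\le t=O(nd)$, over a signature depending only on $k$. The remaining arithmetic is on $O(nd)$-bit numbers and takes time $O(n^2d^2)$. Since $\kappa=k+1\ge3$, counting in time $O(t^{\kappa-\varepsilon})$ would solve $\kappa$-OV in time $n^{\kappa-\varepsilon}d^{O(1)}$.

For the modular claim, choose a random prime $P\le(nd)^2$. A non-zero $\Delta$ has $O(nd)$ prime divisors, so it stays non-zero modulo $P$ with probability $1-o(1)$. The four counts modulo $P$ determine $\Delta\bmod P$. ∎

**Proof of Theorem 4(b).** With $\bigcirc$, Lemma 5 loses a factor $L$, so we need short runs. Take a $k$-OV instance with lists $V_1,\dots,V_k$ of length $n=2^b$. Index their vectors by $b$-bit words, also read as numbers in $[0,n-1]$. Let $v_0$ be the all-ones vector.

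Add letters $\mathsf{in}(j,\beta)$ and $\mathsf{out}(j,\beta)$, for $1\le j\le b$ and $\beta\in\{0,1\}^k$. For track $s$, let $I_j^c$ and $O_j^c$ list the letters $\mathsf{in}(j,\beta)$ and $\mathsf{out}(j,\beta)$, respectively, with $\beta_s=c$. For binary words $w$, define

$$T_s^w=\begin{cases}G_s(v_s^w)&\text{if }|w|=b,\\ I_j^0\,T_s^{w0}\,O_j^0\;I_j^1\,T_s^{w1}\,O_j^1&\text{if }|w|=j-1<b.\end{cases}$$

Let $T_s$ be $T_s^w$ for the empty word $w$. The runs are all words

$$\mathsf{in}(1,\beta^1)\dots\mathsf{in}(b,\beta^b)\;\tau\;\mathsf{out}(b,\eta^b)\dots\mathsf{out}(1,\eta^1)$$

in which $\tau$ is a $v_0$-test. Put $y_s=\beta^1_s\dots\beta^b_s$ and $z_s=\eta^1_s\dots\eta^b_s$.

By induction on the level, the leftmost match of the $\mathsf{in}$-letters ends in the list immediately before gadget $y_s$. Symmetrically, the rightmost match of the $\mathsf{out}$-letters begins in the list immediately after gadget $z_s$. Let $o$ be the outcome of $\tau$ on $v_1^{y_1},\dots,v_k^{y_k}$. By Lemma 7, the run is a subsequence of $T_s$ iff $y_s+o_s\le z_s$.

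In a random run, the $y_s$ and $z_s$ are independent and uniform. Given $y_1,\dots,y_k$, apply (3) with $\varphi_s(c)=1-(y_s+c)/n$ for positive tracks and $\varphi_s(c)=(y_s+c)/n$ for negative ones. Averaging over the $y_s$ gives

$$S/R=2^{-k}+(-1)^{c_-}(2n)^{-k}\;\mathbb E\,\gamma(v_0,v_1^{y_1},\dots,v_k^{y_k}).$$

So an orthogonal tuple exists iff $2^kS\ne R$.

Here $L=2b+d+2$, $|\Gamma|=O(b)$ and $|T_s|=O(nd)$. Lemma 5 gives $n\le t\le n(d+\log n)^{O(1)}$ and $|\sigma|=O(\log t)$. As $k=\kappa-1$, counting in time $O(t^{\kappa-1-\varepsilon})$ would solve $k$-OV in time $n^{k-\varepsilon/2}d^{O(1)}$. ∎

## 5 Algorithms

The lower bound keeps two independent positions in a positive example. We now show that two positions also suffice.

**Theorem 8.** *Fix $c_+\ge2$ and $c_-\ge0$.*

*(a) $\#(E,\mathcal Q_p[\Diamond])$ can be computed modulo any given $P\le t^{O(1)}$ in time $O(|\sigma|\,t^\kappa)$, and exactly in time $O(|\sigma|\,t^{\kappa+1})$.*

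*(b) $\#(E,\mathcal Q_p[\bigcirc\Diamond])$ can be computed exactly in time $O(|\sigma|\,t^{\kappa+4})$.*

Let $E^+=\{\mathcal D_1,\dots,\mathcal D_{c_+}\}$. A piece $B=B[0]\dots B[\ell-1]$ *occurs* in $\mathcal D$ at $y\in[0,t]$ if $B[j]\subseteq\mathcal D[y+j]$ for all $j<\ell$.

Let $q$ be a common query of the form (2). Put $\ell_r=|B_r|$ and $\delta_r=\ell_{r-1}-1+g_r$. A placement of $q$ amounts to occurrences of its pieces at positions $y_0=0,y_1,\dots,y_m$ with $y_r\ge y_{r-1}+\delta_r$.

In $\mathcal D_i$ there is a leftmost placement $(\lambda_r^i)_r$ and a rightmost placement $(\mu_r^i)_r$. We have $\lambda_0^i=\mu_0^i=0$, and $\mu_m^i$ is the last occurrence of $B_m$ if $m\ge1$. The other values are given by

$$\lambda_r^i=\min\{y\ge\lambda_{r-1}^i+\delta_r\mid B_r\text{ occurs in }\mathcal D_i\text{ at }y\}\qquad(r\ge1),\tag{5}$$

$$\mu_{r-1}^i=\max\{y\le\mu_r^i-\delta_r\mid B_{r-1}\text{ occurs in }\mathcal D_i\text{ at }y\}\qquad(r\ge2).\tag{6}$$

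For the $j$th negative example, let $\nu_0^j$ be 0 if $B_0$ occurs in it at 0, and $\infty$ otherwise. Define $\nu_r^j$ as in (5), with $\min\emptyset=\infty$. Then $q$ is a separator iff $\nu_m^j=\infty$ for all $j$.

**Lemma 9.** *An elementary strengthening of a common query $q$ is common iff the corresponding condition below holds for every $i$.*

1. *For (S1) applied to $B_r$: the enlarged piece occurs in $\mathcal D_i$ at some $y\in[\lambda_r^i,\mu_r^i]$.*
2. *For (S2) applied to gap $r$: $\mu_r^i-\lambda_{r-1}^i>\delta_r$.*
3. *For (S3) with atom $A$: $A$ occurs in $\mathcal D_i$ at some $y\ge\lambda_m^i+\ell_m$.*
4. *For (S4) with atom $A$ at the $j$th empty label of gap $r$: $A$ occurs in $\mathcal D_i$ within $[\lambda_{r-1}^i+\ell_{r-1}-1+j,\ \mu_r^i-g_r+j]$.*
5. *For (S5) applied to gap $r$: there is $y\in[\lambda_{r-1}^i,\mu_{r-1}^i]$ such that $B_{r-1}$ occurs in $\mathcal D_i$ at $y$ and $B_r$ occurs at $y+\delta_r$.*

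*Proof.* A placement of the strengthening induces a placement of $q$, which puts each $B_r$ between $\lambda_r^i$ and $\mu_r^i$. This gives necessity.

For sufficiency, use the occurrences named in the condition, place the earlier pieces leftmost, and place the later pieces rightmost. In case 2, this means placing $B_0,\dots,B_{r-1}$ leftmost and the others rightmost. In case 5, there is room for the later pieces because $y+\delta_r\le\mu_{r-1}^i+\delta_r\le\mu_r^i$. ∎

For $\mathbf y\in[0,t]^{c_+}$, let $W(\mathbf y,\ell)$ be the sequence of labels $\bigcap_i\mathcal D_i[y^i+j]$, for $0\le j<\ell$. If $q$ is maximal, cases 1 and 2 of Lemma 9 give

$$B_r=W(\boldsymbol\lambda_r,\ell_r)=W(\boldsymbol\mu_r,\ell_r),\qquad\delta_r=\min_i(\mu_r^i-\lambda_{r-1}^i).\tag{7}$$

So pieces and gaps can be recovered from positions and lengths.

We define a graph $\mathfrak G$ on tuples $(\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu,\ell)$, where $\boldsymbol\lambda,\boldsymbol\mu\in[0,t]^{c_+}$, $\boldsymbol\nu\in([0,t]\cup\{\infty\})^{c_-}$ and $1\le\ell\le t+1$. A tuple is *initial* if $\boldsymbol\lambda=\boldsymbol\mu=\mathbf0$. In all other tuples we require $1\le\lambda^i\le\mu^i$ for every $i$. An operation is *blocked* if every instance of it violates its condition in Lemma 9 for some $i$.

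- A tuple is a *node* if $B=W(\boldsymbol\lambda,\ell)$ equals $W(\boldsymbol\mu,\ell)$, (S1) is blocked for $B$, and $B$ has the shape prescribed in Section 3. The shape is that of $B_0$ for initial tuples and that of a later piece otherwise.
- Take a node $(\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\nu,\ell)$ and a non-initial node $(\boldsymbol\lambda',\boldsymbol\mu',\boldsymbol\nu',\ell')$. Put $\delta=\min_i(\mu'^i-\lambda^i)$ and $g=\delta-\ell+1$. There is an *edge* from the first to the second if all of the following hold:
  - $\boldsymbol\lambda'$ and $\boldsymbol\nu'$ are obtained from $\boldsymbol\lambda$ and $\boldsymbol\nu$ by (5);
  - the first node is initial, or $\boldsymbol\mu$ is obtained from $\boldsymbol\mu'$ by (6);
  - for $\mathcal Q_p[\Diamond]$, we have $g=1$;
  - for $\mathcal Q_p[\bigcirc\Diamond]$, we have $g\ge1$, and (S4) and (S5) are blocked.
- A *source* is an initial node whose $\boldsymbol\nu$ equals the vector $\boldsymbol\nu_0$ for its piece.
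- A *target* is a node at which (S3) is blocked and all entries of $\boldsymbol\nu$ are $\infty$. Unless it is initial, its piece must also end with a non-empty label, and $\boldsymbol\mu$ must list the last occurrences of that piece.

**Lemma 10.** *The source-to-target paths of $\mathfrak G$, including those of length 0, are in bijection with the most specific separators.*

*Proof.* By (5)–(7) and Lemmas 3 and 9, the tuples $(\boldsymbol\lambda_r,\boldsymbol\mu_r,\boldsymbol\nu_r,\ell_r)$ of a most specific separator form such a path. The separator can be read back from the path by (7).

Conversely, the pieces and gaps along a path spell a query $q$ in normal form. Its $\boldsymbol\lambda$-entries form placements, so $q$ is common. The source condition and (5) determine the $\boldsymbol\lambda$- and $\boldsymbol\nu$-entries from left to right. The target condition and (6) determine the $\boldsymbol\mu$-entries from right to left. So the path consists precisely of the tuples of $q$.

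The definition of $\delta$ blocks (S2), and the other operations are blocked explicitly. Hence $q$ is maximal by Lemmas 3 and 9. It is a separator because its final $\boldsymbol\nu$-entries are $\infty$. ∎

**Proof of Theorem 8.** An edge is determined by $\boldsymbol\lambda,\boldsymbol\nu,\ell$ at its tail and $\boldsymbol\mu',\ell'$ at its head. Indeed, these give both pieces and $\delta$, and then (5) and (6) give the other entries. So there are $O(t^{2c_++c_-+2})=O(t^{\kappa+3})$ candidate edges. For $\mathcal Q_p[\Diamond]$, we have $\ell=\ell'=1$ and $\mu'^i=\lambda^i+1$ for some $i$, which leaves $O(t^\kappa)$ candidates.

We generate only the sources, of which there are at most $t+1$, and the endpoints of edges. Equal nodes are identified by radix sorting. The entry $\lambda^1$ increases along edges, so paths can be counted in this order with one addition per edge and target. The counts have $O(t\log t)$ bits. An addition therefore takes time $O(t)$, or $O(1)$ modulo $P$. It remains to check the candidates.

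(a) For every $\mathbf y$, example and position, tabulate the next and previous occurrences of $W(\mathbf y,1)$ and of each $W(\mathbf y,1)\cup\{A\}$, $A\in\sigma$. Do the same for single atoms. This takes time $O(|\sigma|t^{c_++1})$, and $c_++1\le\kappa$. With these tables, a candidate edge and its endpoints are checked in time $O(|\sigma|)$.

(b) Tabulate the occurrences of all $W(\mathbf y,\ell)$, and the next occurrences of single atoms, in time $O(|\sigma|t^{c_++3})$.

To test (S1) for $(\boldsymbol\lambda,\boldsymbol\mu,\ell)$ with piece $B$, form for each $i$ the positionwise union of the length-$\ell$ factors of $\mathcal D_i$ at the occurrences of $B$ in $[\lambda^i,\mu^i]$. Then (S1) is blocked iff the positionwise intersection of these unions is $B$. This takes time $O(|\sigma|t^2)$ per triple, and $O(|\sigma|t^{2c_++3})$ in total. All other checks take time $O(|\sigma|t)$ per candidate edge. ∎

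Finally, let $\mathcal Q[\Diamond]$ be the class of all queries built from atoms and $\top$ with $\wedge$ and $\Diamond$. Verifying a most specific separator in this class is coNP-complete in general [Jung et al., 2024, Theorem 17].

**Corollary 11.** *If $|E^+|$ is bounded and $E^-$ is arbitrary, one can decide in polynomial time whether a given query is a most specific separator of $E$ in $\mathcal Q[\Diamond]$.*

*Proof.* We use two facts from [Jung et al., 2024, Section 3]. Every $q\in\mathcal Q[\Diamond]$ can be rewritten in polynomial time as $\rho\wedge q_1\wedge\dots\wedge q_n$, where $\rho$ is a conjunction of atoms and the $q_i\in\mathcal Q_p[\Diamond]$ start with $\Diamond$. If this query entails $q'\in\mathcal Q_p[\Diamond]$, then so does a member of $C=\{\rho,\rho\wedge q_1,\dots,\rho\wedge q_n\}$.

First check that $q$ separates $E$. Since $\mathcal Q[\Diamond]$ is closed under conjunction, $q$ is then most specific iff it entails every common query in this class. By the first fact, this holds iff $q$ entails every maximal query of $\mathcal Q_p[\Diamond]$. The members of $C$ are common. So, by the second fact, this holds iff every maximal query belongs to $C$, up to equivalence.

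Count the distinct maximal queries in $C$ using Lemma 3. Compare the result with $\#((E^+,\emptyset),\mathcal Q_p[\Diamond])$, which is 1 if $|E^+|=1$ and is given by Theorem 8 otherwise. ∎

## 6 Conclusions

Counting most specific path separators is tractable for boundedly many examples. Under SETH, each positive example adds two to the exponent and each negative example adds one, up to an overall additive constant. For path $\Diamond$-queries over a fixed, sufficiently large signature, with $c_+\ge2$ and counting modulo a given small prime, randomised SETH makes the exponent exactly $2c_++c_--1$.

Two gaps remain. For exact counting without $\bigcirc$, our bounds differ by the factor $t$ spent on adding long integers. With $\bigcirc$, they place the exponent between $2c_++c_--2$ and $2c_++c_-+3$. We also do not know whether Theorem 4(a) holds over a signature independent of the number of examples.
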